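\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\JG}{J_{\mathrm{LQG}}}
\newcommand{\JL}{J_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{A Square-Root Threshold for Nonlinear Output Feedback\\ in Stochastic $\mathcal{W}_\infty$ Control of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper minimizes the nominal mean-square ultimate bound of a linear It\^o system over all causal output-feedback controllers, subject to a $\mathcal{W}_\infty$ or $\mathcal{H}_\infty$ inequality on the expected state. The plant satisfies the usual steady-state LQG assumptions, and the prescribed gain lies strictly between the best linear gain and that of the LQG controller. For deterministic disturbances, the answer depends on the additive offset allowed in the inequality over a horizon $T$. If the offset is $o(\sqrt T)$, no controller improves on the linear time-invariant ones. If it grows faster than $\sqrt T$, a switching controller meets the inequality and attains the unconstrained LQG cost. For the offset $\lambda\sqrt T$, the optimum lies strictly between these values, and its excess over the LQG cost is $\exp\{-(1+o(1))\pi\lambda^2/(8\sigma^2)\}$ as $\lambda\to\infty$, where $\sigma^2$ is an explicit frequency integral. For adapted disturbances that enter through the process-noise channel, the threshold moves from $\sqrt T$ to $T$.
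\end{abstract}

\noindent\textbf{Keywords:} Stochastic Control, Robust Control, Nonlinear Output Feedback, $\mathcal{W}_\infty$ Control, Mixed $\mathcal{H}_2/\mathcal{H}_\infty$ Control, Limits of Performance.

\section{Introduction}

The compromise between noise rejection and worst-case disturbance attenuation has been studied since the late 1980s. Early mixed $\mathcal{H}_2/\mathcal{H}_\infty$ designs minimize an upper bound on the variance under a gain constraint \citep{BH,KR}. \citet{Meg} has shown that the linear controller minimizing the variance itself has infinite order when the constraint is active, and \citet{Malik} have characterized this controller in the full-information case.

The $\mathcal{W}_\infty$ approach measures the output in a Sobolev norm, so that its rate of change is also penalized \citep{AB,CER}. Since diffusion paths have no derivative, \citet{CR} have placed this norm on the \emph{expected} state. Their controllers must satisfy
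\begin{equation}\label{eq:CR}
\|\E x\|^2_{\mathcal{W}_{1,2,\Gamma}}\le\gamma^2\|w\|^2_{\mathcal{L}_2}+c_3
\end{equation}
for some constant $c_3$. They propose a semidefinite program that selects a linear controller by minimizing an estimate of the mean-square ultimate bound.

This leaves open how small the ultimate bound can be when the controller is arbitrary. Linear controllers are optimal for the LQG problem, for the $\mathcal{H}_\infty$ problem \citep{KP}, and for certain distributionally robust problems \citep{Nylof}. In contrast, \citet{HK} have found that the best finite-horizon mean-square estimator under a pathwise gain constraint is nonlinear. None of these results applies to a constraint on the mean. Moreover, the free constant in \eqref{eq:CR} appears to favor nonlinear control: one could run the LQG controller, monitor its residual, and let $c_3$ absorb the damage done before a disturbance is detected.

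This work shows that no such scheme can succeed, and finds how far \eqref{eq:CR} must be relaxed before one does. The constant must be replaced by an offset of order $\sqrt T$ on the horizon $[0,T]$. Above that order, robustness of the mean costs nothing in nominal performance.

Several ingredients come from earlier work. Weak Gaussian signals and quadratic statistics are the standard tools of minimax detection \citep{IS}. Related square-root laws hold for covert communication \citep{BGT} and covert control of Markov decision processes \citep{Covert}, and stealthy attacks on Kalman filters have been studied by \citet{BPG}. Adding a residual-driven Youla parameter to a nominal controller is the architecture of \citet{ZR}. Our lower bound is a constrained risk inequality in the spirit of \citet{BL}, and complex analysis has been applied to bias--variance problems by \citet{PSW}. Detection bounds alone do not give the sharp constant here, because a detector that switches between two controllers turns out to be suboptimal.

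The contributions are threefold. Under the assumptions of Sections~\ref{sec:prelim} and~\ref{sec:problem}: (i) we prove that the linear time-invariant (LTI) optimum under \eqref{eq:CR} is also the optimum over nonlinear, time-varying and randomized controllers; (ii) for deterministic disturbances, we establish the threshold $\sqrt T$ and the exact Gaussian rate at which the cost of robustness vanishes on that scale; and (iii) for adapted disturbances in the range of the diffusion coefficient, we show that the threshold is $T$.

\paragraph{Notation and definitions:}
The superscripts $(\cdot)'$ and $(\cdot)^*$ denote transpose and adjoint. For signals, $\|\cdot\|_T$ and $\|\cdot\|$ are the norms of $\mathcal{L}_2[0,T]$ and $\mathcal{L}_2[0,\infty)$. A \emph{symbol} is a measurable matrix function of frequency with $\Theta(-\omega)=\overline{\Theta(\omega)}$. We write $\langle\Theta,\Psi\rangle=\frac1{2\pi}\int\tr\Theta^*\Psi\,d\omega$, with norm $\|\cdot\|_2$, and $\|\Theta\|_\infty$ for the essential supremum of the largest singular value. A \emph{test symbol} is a bounded symbol with compact support. The compression to $\mathcal{L}_2[0,T]$ of the convolution operator with symbol $\Theta$ is $\Theta_T$, and $\HS$ stands for Hilbert--Schmidt. The set $\mathcal{RH}_2$ consists of the stable, strictly proper, real rational matrices. If $Q\in\mathcal{RH}_2$ has impulse response $q$, then $Q(\theta\dot\nu)$ is the process $\int_0^tq(t-s)\theta(s)\,d\nu(s)$. Finally, $g$ is a standard normal variable, and $C$ is a constant that may change from line to line.

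\section{Preliminaries}\label{sec:prelim}

Consider the time-invariant system
\begin{equation}\label{eq:plant}
dx=(Ax+Bu+Dw)\,dt+E_x\,dm,\qquad dy=A_yx\,dt+E_y\,d\delta,\qquad z=\E x,
\end{equation}
where $m$ and $\delta$ are independent standard Brownian motions. We assume that $(A,B)$ and $(A,E_x)$ are stabilizable, $(A_y,A)$ is detectable, and $E_yE_y'\succ0$. After rescaling, $E_y=I$. Let $P$ be the stabilizing solution of the filter Riccati equation, and let $L=PA_y'$. The filter starts in steady state, that is, $x(0)\sim\mathcal{N}(x_0,P)$, independently of the noises.

Define the estimate and the residual by
\[
d\hat x=(A\hat x+Bu)\,dt+L\,d\nu,\qquad d\nu=dy-A_y\hat x\,dt,\qquad \hat x(0)=x_0 .
\]
Let $\tilde x$ be the value of $x-\hat x$ when $w=0$. Neither $\tilde x$ nor $\nu$ depends on $u$, and
\begin{equation}\label{eq:residual}
d\nu=(Hw)\,dt+db,\qquad db=A_y\tilde x\,dt+d\delta,\qquad H=A_y(sI-A+LA_y)^{-1}D .
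\end{equation}
By Kalman--Bucy theory, $b$ is a standard Brownian motion in its own filtration, and $\tilde x(t)\sim\mathcal{N}(0,P)$ is independent of the past of $b$. We write $\E_w$ for expectation under the disturbance $w$.

A \emph{controller} is any progressively measurable functional $u$ of $\nu$ and of an independent random seed, with $\E_0\|u\|_T^2<\infty$ for all $T$. Since $dy=A_y\hat x\,dt+d\nu$, this includes every square-integrable causal feedback of $y$ whose closed loop, driven by $\nu$, has a unique strong solution. Conversely, $\nu$ is computed from $y$ and $u$. For deterministic $w$, the mean $\E_wu$ exists by the Cameron--Martin formula.

Fix a positive definite quadratic form $\ell(x,u)$, with diagonal blocks $\Pi_{xx}$ and $\Pi_{uu}$. The \emph{nominal ultimate bound} of a controller is
\[
\mathcal{J}=\limsup_{t\to\infty}\E_0\,\ell(x(t),u(t)).
\]
Let $\Gamma_0,\Gamma_1$ be the Sobolev weights. If they are positive definite and $B$ has full column rank, one may take $\ell=x'\Gamma_0x+(Ax+Bu)'\Gamma_1(Ax+Bu)$. The trace objective of \citet{CR} is designed to bound the long-run average of this cost.

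Let $X$ and $F$ be the stabilizing Riccati solution and the LQR gain for $\ell$. Write $u=F\hat x+\Pi_{uu}^{-1/2}v$, so that $v=0$ is the LQG controller. We identify a controller with $v$. Completing the square gives
\begin{equation}\label{eq:square}
\E_0\int_0^T\ell\,dt+\E_0\,\hat x(T)'X\hat x(T)=x_0'Xx_0+T\JG+\E_0\|v\|_T^2,
\end{equation}
where $\JG=\tr(\Pi_{xx}P)+\tr(L'XL)$. If $\mathcal{J}<\infty$, the terminal term is bounded, and therefore
\begin{equation}\label{eq:excess}
\limsup_{T\to\infty}T^{-1}\E_0\|v\|_T^2\le\mathcal{J}-\JG .
\end{equation}

The weighted Sobolev norm of $z$ is the $\mathcal{L}_2$ norm of $\zeta=(\Gamma_0^{1/2}z,\Gamma_1^{1/2}\dot z)$. Taking expectations in the state equations yields
\begin{equation}\label{eq:mean}
\zeta=\zeta_0+\Phi_0w+R\,\E_wv .
\end{equation}
Here $\zeta_0\in\mathcal{L}_2$ is the free response to $x_0$ and, with $\Gamma(s)=[\Gamma_0^{1/2}\;\;s\Gamma_1^{1/2}]'$,
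\[
\Phi_0=\Gamma(s)\big[(sI-A+LA_y)^{-1}D+(sI-A-BF)^{-1}LH\big],\qquad
R=\Gamma(s)(sI-A-BF)^{-1}B\Pi_{uu}^{-1/2}.
\]
For random $w$, the term $\Phi_0w$ becomes $\Phi_0\E w$.

\begin{remark}
The proofs use only that $\Phi_0$ and $R$ are stable, proper and rational. They therefore apply to the mean of any output that is linear in $(x,u,w)$, including the usual $\mathcal{H}_\infty$ output.
\end{remark}

We need three classical facts on truncated convolutions \citep{GS}:
\begin{equation}\label{eq:toeplitz}
\|\Theta_T\|_\HS^2\le T\|\Theta\|_2^2,\qquad
\langle\Theta_T,\Psi_T\rangle_\HS=T\langle\Theta,\Psi\rangle+o(T),\qquad
\|\Theta_T\Psi_T-(\Theta\Psi)_T\|_\HS=o(\sqrt T).
\end{equation}
The first two hold for square-integrable symbols, because the lag $t$ occurs in $[0,T]^2$ with weight $(T-|t|)_+$. The third holds for bounded symbols of which one is square integrable. Indeed, if that symbol has kernel $k$, the part of its operator that maps between $[0,T]$ and the complement has squared $\HS$ norm $\int\min(|t|,T)|k(t)|^2dt=o(T)$ in each direction.

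We also use the functions
\[
\rho_p(x)=(1+p)^{-1/2}\exp\Big(\frac{px^2}{2(1+p)}\Big),\qquad p\in\mathbb{C},\ |p|<1 .
\]
For real $p$, this is the density of $\mathcal{N}(0,1+p)$ relative to $\mathcal{N}(0,1)$. Gaussian integration gives
\begin{equation}\label{eq:rho}
\E|\rho_p(g)|^2=(1-|p|^2)^{-1/2},\qquad
\E\Big|\frac{g\rho_p(g)}{1+p}\Big|^2=(1-|p|^2)^{-3/2},\qquad
\E\rho_p(x+g)=e^{px^2/2}.
\end{equation}
In particular, $p\mapsto\rho_p$ is holomorphic with values in the Gaussian space $\mathcal{L}_2(g)$.

\section{Stochastic $\mathcal{W}_\infty$ Control over All Causal Controllers}\label{sec:problem}

The strictly proper stabilizing LTI controllers of finite order are those with $v=Q\dot\nu$ and $Q\in\mathcal{RH}_2$ \citep{ZDG}. Such a controller has ultimate bound $\JG+\|Q\|_2^2$ and mean response $\Phi_Q=\Phi_0+RQH$. Throughout the paper,
\begin{equation}\label{eq:gamma}
\gamma_*<\gamma<\gamma_0,\qquad\text{where}\quad
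\gamma_*=\inf_{Q\in\mathcal{RH}_2}\|\Phi_Q\|_\infty,\qquad \gamma_0=\|\Phi_0\|_\infty .
\end{equation}
Thus the gain $\gamma$ is achievable, but the LQG controller does not achieve it. The LTI optimum is
\[
\JL=\JG+\inf\{\|Q\|_2^2:\ Q\in\mathcal{RH}_2,\ \|\Phi_Q\|_\infty<\gamma\}.
\]
Fix any $Q_1\in\mathcal{RH}_2$ such that $\Phi_1=\Phi_{Q_1}$ has norm $\gamma_1<\gamma$, and set $N=RQ_1$.

A controller \emph{has offset} $c:\R_{\ge0}\to\R_{\ge0}$ if there is a constant $c_3$, which may depend on the controller, such that
\begin{equation}\label{eq:offset}
\|\zeta\|_T^2\le\gamma^2\|w\|_T^2+c(T)+c_3
\qquad\text{for all $T$ and all deterministic $w\in\mathcal{L}_2$.}
\end{equation}
By causality, $c=0$ is inequality \eqref{eq:CR}. Let $J[c]$ be the infimum of $\mathcal{J}$ over the controllers with offset $c$. Clearly $\JG\le J[c]\le\JL$.

The first lemma shows that irrational Youla parameters do not improve on $\JL$.

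\begin{lemma}\label{lem:rational}
Let $Q\in\mathcal{H}_2$ satisfy $2|\langle V,\Phi_QW\rangle|\le\|V\|_2^2+\gamma^2\|W\|_2^2$ for all test symbols $V,W$. Then $\JG+\|Q\|_2^2\ge\JL$.
\end{lemma}

\begin{proof}
Take $W$ supported where $\Phi_Q$ is bounded, and $V=\Phi_QW$. This gives $\|\Phi_QW\|_2\le\gamma\|W\|_2$, hence $\|\Phi_Q\|_\infty\le\gamma$. Since $\Phi_Q\in\mathcal{H}_\infty+\mathcal{H}_2$ is the Poisson integral of its boundary values, the same bound holds in the right half-plane.

Let $Q^\eta(s)=Q(s+\eta)$ for $\eta>0$. Then $\|Q^\eta\|_2\le\|Q\|_2$ and $\|Q^\eta\|_\infty\le\|Q\|_2/\sqrt{2\eta}$. The same shift changes $\Phi_0$, $R$ and $H$ by $O(\eta)$ uniformly, so $\|\Phi_{Q^\eta}\|_\infty\le\gamma+O(\sqrt\eta)$. Shifting rational $\mathcal{H}_2$ approximations of $Q$ gives approximations of $Q^\eta$ in both $\mathcal{H}_2$ and $\mathcal{H}_\infty$. A convex combination with $Q_1$, whose weight tends to zero with $\eta$, makes the gain smaller than $\gamma$.
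\end{proof}

The next lemma defines the constant $\sigma$. It also supplies a least favorable disturbance spectrum and a matching detection filter.

\begin{lemma}\label{lem:sigma}
At each frequency there is a unique Hermitian matrix $M(\omega)$ of least Frobenius norm such that
\begin{equation}\label{eq:M}
H^*MH\succeq\Xi,\qquad\text{where}\quad\Xi=\Phi_0^*\Phi_0-\gamma^2I .
\end{equation}
The number $\sigma=\|M\|_2$ is positive and finite. Moreover:
\begin{enumerate}
\item[1)] There is a test symbol $W$ with $HWW^*H^*=M$ and $\|\Phi_0W\|_2^2-\gamma^2\|W\|_2^2=\sigma^2$.
\item[2)] For each $\eps_0>0$ there are a nonzero $G\in\mathcal{RH}_2$ and $\gamma_2\in[\gamma_1,\gamma)$ with
\[
\Phi_0^*\Phi_0\preceq\gamma_2^2I+H^*G^*GH,\qquad\|G^*G\|_2\le(1+\eps_0)\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Phi_0=\Phi_1-NH$, Young's inequality shows that $M_1=kN^*N$, with $k$ large, satisfies $H^*M_1H-\Xi\succeq\eta I$ at all frequencies for some $\eta>0$. So \eqref{eq:M} is strictly feasible. The objective $\frac12\tr M^2$ is strictly convex and coercive, hence the minimizer is unique and, by Berge's theorem, continuous in $\omega$. It vanishes exactly where $\Xi\preceq0$. This includes all large $|\omega|$, because $\Phi_0(\infty)=\Phi_1(\infty)$, but not all $\omega$, because $\gamma<\gamma_0$. Thus $0<\sigma<\infty$.

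The Karush--Kuhn--Tucker conditions give $S\succeq0$ with $M=HSH^*$ and $\tr(S\Xi)=\tr M^2$. In particular $M\succeq0$, and
\[
\eta\tr S\le\tr S(H^*M_1H-\Xi)=\tr(MM_1)-\tr M^2 .
\]
Therefore $S$ is bounded and has compact support. The multiplier of least norm is measurable and conjugate symmetric, so $W=S^{1/2}$ proves 1).

For small $\kappa>0$, the symbol $M_\kappa=(1-\kappa)M+\kappa M_1+\kappa I/(1+\omega^2)$ satisfies \eqref{eq:M} with margin $\kappa\eta$, and $\|M_\kappa\|_2<(1+\eps_0)\sigma$. The function $(1+\omega^2)M_\kappa$ is continuous and positive definite on $\R\cup\{\infty\}$. Approximate it uniformly by a positive definite rational function, and let $\tilde G$ be a stable spectral factor of the latter. Then $G=\tilde G/(s+1)$ proves 2).
\end{proof}

When $w$ and $y$ are scalar, $M=(|\Phi_0|^2-\gamma^2)_+/|H|^2$, with $M=0$ wherever the numerator vanishes.

The lower bounds rest on the following lemma. It represents the response of an arbitrary controller to weak random disturbances by an entire function of their intensity.

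\begin{lemma}\label{lem:entire}
Let $T_n\to\infty$, and let the controllers $v_n$ satisfy $\|\zeta\|_{T_n}^2\le\gamma^2\|w\|_{T_n}^2+d_n$ for all deterministic $w$. Suppose that $d_n/\sqrt{T_n}\to\lambda<\infty$ and $\E_0\|v_n\|_{T_n}^2/T_n\to\Delta<\infty$. Then there is $Q\in\mathcal{H}_2$, with $\|Q\|_2^2\le\Delta$, such that for all test symbols $V,W$ some entire function $f$ satisfies
\begin{align}
f(0)&=\langle V,RQHW\rangle,\label{eq:f0}\\
|f(\alpha)|&\le C_{V,W}\sqrt\Delta\,\exp\big(\tfrac14\|HWW^*H^*\|_2^2\,|\alpha|^2\big),&&\alpha\in\mathbb{C},\label{eq:fgrowth}\\
2|\langle V,\Phi_0W\rangle+f(\alpha)|&\le\|V\|_2^2+\gamma^2\|W\|_2^2+\lambda/\alpha,&&\alpha>0,\label{eq:fgain}
\end{align}
where $C_{V,W}=\|R\|_\infty\|V\|_\infty\|H\|_\infty\|W\|_2$.
\end{lemma}

\begin{proof}
Write $T=T_n$. Define the linear part of $v_n$ by $K_nh=\E_0[v_n\int_0^Th'd\nu]$ for $h\in\mathcal{L}_2[0,T]$. Bessel's inequality gives $\|K_n\|_\HS^2\le\E_0\|v_n\|_T^2$, and the kernel $k_n(t,s)$ vanishes for $s>t$ by causality. Let $Q_n\in\mathcal{H}_2$ have the impulse response
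\[
q_n(r)=\frac1T\int_0^{T-r}k_n(s+r,s)\,ds,\qquad0\le r\le T .
\]
Then $\|Q_n\|_2^2\le\|K_n\|_\HS^2/T$, and $\langle\Theta_T,K_n\rangle_\HS=T\langle\Theta,Q_n\rangle$ for square-integrable $\Theta$. Along a subsequence, $Q_n$ converges weakly to some $Q\in\mathcal{H}_2$ with $\|Q\|_2^2\le\Delta$. Applying \eqref{eq:toeplitz} to $\Theta=R^*VW^*H^*$ gives
\begin{equation}\label{eq:linearpart}
T^{-1}\langle V_T,R_TK_nH_TW_T\rangle_\HS\to\langle V,RQHW\rangle .
\end{equation}

Choose an orthonormal basis $(e_j)$ of eigenvectors of $(H_TW_T)^*H_TW_T$, with eigenvalues $\kappa_j$. Retain finitely many indices, so that the others contribute at most $1$ to $\|V_T\|_\HS^2+\|W_T\|_\HS^2$. This does not affect any limit below. Write $H_TW_Te_j=\sqrt{\kappa_j}\,h_j$ with orthonormal $h_j$. By \eqref{eq:toeplitz},
\begin{equation}\label{eq:kappa}
\kappa_j\le C,\qquad\sum\kappa_j\le T\|H\|_\infty^2\|W\|_2^2,\qquad
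T^{-1}\sum\kappa_j^2\to\|HWW^*H^*\|_2^2 .
\end{equation}
Set $\tau=\alpha/\sqrt T$, $p_j=\tau\kappa_j$ and $g_j=\int_0^Th_j'd\nu$. Where $\max|p_j|<1$, define the holomorphic function
\[
f_n(\alpha)=\frac1T\sum_j\E_0\Big[\langle V_Te_j,R_Tv_n\rangle\,\frac{\sqrt{\kappa_j}\,g_j}{1+p_j}\prod_l\rho_{p_l}(g_l)\Big].
\]
When $w=0$, the $g_j$ are independent standard normal variables. The Cauchy--Schwarz inequality and \eqref{eq:rho} give
\[
|f_n(\alpha)|^2\le\|R\|_\infty^2\|V\|_\infty^2\,\frac{\E_0\|v_n\|_T^2}{T}\cdot
\frac1T\sum_j\frac{\kappa_j}{1-|p_j|^2}\cdot\prod_l(1-|p_l|^2)^{-1/2}.
\]
By \eqref{eq:kappa} and Montel's theorem, a subsequence converges locally uniformly to an entire function $f$ satisfying \eqref{eq:fgrowth}. Equation \eqref{eq:f0} follows from \eqref{eq:linearpart}.

Now let $\alpha>0$. Take standard normal variables $\xi_j$, independent of each other and of everything else, and put
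\[
\xi=\sum\xi_je_j,\qquad w=\sqrt\tau\,W_T\xi,\qquad\psi=\sqrt\tau\,V_T\xi .
\]
For each value of $\xi$ the disturbance is deterministic, so its mean response obeys
\begin{equation}\label{eq:test}
2|\langle\psi,\zeta\rangle|\le\|\psi\|_T^2+\gamma^2\|w\|_T^2+d_n .
\end{equation}
By \eqref{eq:residual}, $g_j=\sqrt{p_j}\,\xi_j+\int_0^Th_j'db$, and the components of $\nu$ orthogonal to the $h_j$ are unaffected. After averaging over $\xi$, the law of $\nu$ therefore has density $\prod_l\rho_{p_l}(g_l)$ relative to Wiener measure, and $\E[\xi_j\mid\nu]=\sqrt{p_j}\,g_j/(1+p_j)$. For large $n$, this density times any polynomial in the $g_j$ is square integrable, which justifies Fubini's theorem. Since $\psi$ is centered, \eqref{eq:mean} and \eqref{eq:toeplitz} give
\[
\E\langle\psi,\zeta\rangle=\tau T\big(\langle V,\Phi_0W\rangle+f_n(\alpha)+o(1)\big).
\]
Average \eqref{eq:test}, divide by $\tau T=\alpha\sqrt T$, and let $n\to\infty$ to obtain \eqref{eq:fgain}.
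\end{proof}

We must next determine how small an entire function of Gaussian growth can be if it stays bounded on a half-line and is of order one at a distant point. The two parts of the following lemma match, and they are the origin of the factor $\pi$.

\begin{lemma}\label{lem:extremal}
\leavevmode
\begin{enumerate}
\item[1)] Let $a>0$. Suppose that $f$ is entire, $|f(s)|\le C_0\exp(|s|^2/2-\pi a^2/8)$ on $\mathbb{C}$, and $|f|\le C_0$ on $[a,\infty)$. Then
\[
|f(x)|\le C_0\exp\Big(-\int_x^a\sqrt{a^2-t^2}\,dt\Big),\qquad a/\sqrt2\le x\le a .
\]
\item[2)] Let $0<\eps<1$. For every sufficiently large $\mu$, there are a finite real linear combination $\phi$ of functions $e^{-rx^2}$, $r>0$, and a nonincreasing Lipschitz function $\beta_0:\R_{\ge0}\to[0,1]$ vanishing on $[\mu,\infty)$, such that
\[
\sup_{x\ge0}|\E\phi(x+g)-\beta_0(x)|\le\eps,\qquad
\E(1-\phi(g))^2\le e^{-(1-\eps)\pi\mu^2/4}.
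\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) On $\Omega=\{\re s>0,\ \re s^2>a^2/2\}\setminus[a,\infty)$, consider the harmonic function
\[
U(s)=\re\int_a^s\sqrt{a^2-t^2}\,dt,
\]
with the principal root. It vanishes on both sides of the slit. On the bounding hyperbola, $\sqrt{a^2-s^2}=\bar s$, so $dU=d|s|^2/2$ along that curve. As $U(a/\sqrt2)=a^2/4-\pi a^2/8$, we have $U=|s|^2/2-\pi a^2/8$ there. The subharmonic function $\log|f/C_0|-U$ is thus nonpositive on $\partial\Omega$, and it is at most $C(1+|s|^2)$ in $\Omega$.

As $s\to\infty$ in $\Omega$, we have $|\arg(a-s)|\in[3\pi/4-o(1),\pi]$, so $\re(a-s)^{9/4}\ge|s|^{9/4}/2$ for large $|s|$. Subtract $\eta\re(a-s)^{9/4}$, apply the maximum principle, and let $\eta\downarrow0$. This gives $\log|f/C_0|\le U$, as claimed.

2) Set $y_0=(1-\eps/2)\mu^2/2$, $k=y_0^{3/4}$ and $p(t)=i\tanh t$. For $t=r+i\eta$ with $|\eta|<\pi/4$,
\begin{equation}\label{eq:tanh}
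1-|p(t)|^2=\frac{2\cos2\eta}{\cosh2r+\cos2\eta},\qquad
\re p(t)=-\frac{\sin2\eta}{\cosh2r+\cos2\eta}.
\end{equation}
By \eqref{eq:rho}, the norm of $\rho_{p(t)}$ in $\mathcal{L}_2(g)$ is at most $C_\eta e^{|r|/2}$. For $0<|\eta|<\pi/4$, we may therefore define the $\mathcal{L}_2(g)$-valued integral
\[
I_\eta=\frac1{2\pi i}\int_{\R+i\eta}\rho_{p(t)}\,e^{-iy_0t-kt^2}\,\frac{dt}t .
\]
It depends only on the sign of $\eta$, and the residue at zero gives $I_--I_+=1$. Put $\phi_1=-I_+$. Evaluating $1-\phi_1=I_-$ at $\eta=-(1-\eps/4)\pi/4$ gives
\begin{equation}\label{eq:phismall}
\E|1-\phi_1(g)|^2\le C_\eps\exp\big(-(1-3\eps/4)\pi\mu^2/4+2k\big).
\end{equation}

By \eqref{eq:rho}, $\E\phi_1(x+g)=B_1(x^2/2)$, where for $\eta\in(0,\pi/4)$
\[
B_1(y)=-\frac1{2\pi i}\int_{\R+i\eta}e^{iy\tanh t-iy_0t-kt^2}\,\frac{dt}t .
\]
Replacing $\tanh t$ by $t$ gives the Gaussian tail $B_0(y)=\mathbb{P}(\sqrt{2k}\,g>y-y_0)$. We claim that $B_1-B_0\to0$ uniformly on $\R_{\ge0}$ as $\mu\to\infty$.

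The integrand of $B_1-B_0$ has no pole, so it can be integrated along $\R$. Since $|\tanh t-t|\le|t|^3/3$, the difference is $O(y_0k^{-3/2})=O(y_0^{-1/8})$ for $0\le y\le2y_0$. For $y\ge2y_0$, take $\eta=y_0^{-1/2}$. If $|r|\le1/2$, then \eqref{eq:tanh} gives $\re p\le-3\eta/4$ for large $\mu$, and the integrand of $B_1$ has modulus at most $\sqrt{y_0}\exp(1-\sqrt{y_0}/2)$. If $|r|>1/2$, the modulus is at most $2\exp(1+\sqrt{y_0}-kr^2)$. Both contributions tend to zero, as does $B_0(2y_0)$. This proves the claim. Since $B_0(\mu^2/2)\to0$, the function $\beta_0(x)=(B_0(x^2/2)-B_0(\mu^2/2))_+$ is within $\eps/2$ of $B_1(x^2/2)$ for large $\mu$.

It remains to replace $\phi_1$ by a finite sum. The map $p\mapsto(\rho_p,e^{px^2/2})$ is holomorphic from the half-disc $\{|p|<1,\ \re p<0\}$ into $\mathcal{L}_2(g)\times C_0(\R)$. By the identity and Hahn--Banach theorems, its values lie in the closed span of its values on $(-1,0)$. The contour of $I_+$ is mapped into this half-disc, so $(\phi_1,B_1(x^2/2))$ lies in the same span. For $p\in(-1,0)$, the function $\rho_p$ is a decaying Gaussian. The real part of a sufficiently close finite combination, together with \eqref{eq:phismall}, gives $\phi$.
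\end{proof}

For the upper bounds we use the controllers
\begin{equation}\label{eq:controller}
v=Q_1(\theta\dot\nu),
\end{equation}
where the scalar $\theta$ is a bounded, progressively measurable functional of $\nu$. The choices $\theta\equiv0$ and $\theta\equiv1$ give the LQG and the robust controller, respectively.

\begin{lemma}\label{lem:modulation}
\leavevmode
\begin{enumerate}
\item[1)] For the controller \eqref{eq:controller} and deterministic $w$,
\begin{equation}\label{eq:modmean}
\zeta=\zeta_0+\Phi_1w-N(\bar\beta Hw),\qquad\bar\beta(t)=1-\E_w\theta(t).
\end{equation}
If $\E_0\theta(t)$ and $\E_0\theta(t)^2$ converge, then $\mathcal{J}=\JG+\|Q_1\|_2^2\lim\E_0\theta(t)^2$.
\item[2)] Let $G$ and $\gamma_2$ be as in Lemma~\ref{lem:sigma}, and let $0<\eps<1$. If $\beta:\R_{\ge0}\to[0,1]$ has Lipschitz constant $\eps^2$, then
\[
\|\Phi_1w-N(\beta Hw)\|^2\le(\gamma_2^2+C\eps)\|w\|^2+\int_0^\infty\beta\,|GHw|^2dt,
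\]
where $C$ does not depend on $\eps$, $\beta$ or $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For deterministic $w$, the process $\theta$ is adapted to $b$, so the stochastic integral against $db$ has mean zero. Hence $\E_wv=Q_1((1-\bar\beta)Hw)$, and \eqref{eq:mean} gives \eqref{eq:modmean}.

For $w=0$, the pair $(\hat x,u)$ is a decaying deterministic term plus $\int_0^t[k_0(t-s)+\theta(s)k_1(t-s)]\,db(s)$, with exponentially decaying kernels. By the It\^o isometry, $\E_0\ell$ converges and $\E_0|v(t)|^2\to\|Q_1\|_2^2\lim\E_0\theta^2$. Equation \eqref{eq:square} identifies the first limit.

2) Each of $\beta$, $\sqrt\beta$ and $\sqrt{1-\beta}$ changes by at most $\eps\sqrt{|t-s|}$ between the times $s$ and $t$. Its commutator with a stable rational system whose strictly proper part has kernel $k$ thus has norm at most $\eps\int\sqrt t\,|k(t)|\,dt$. Consequently, $\Phi_1w-N(\beta Hw)$ differs from $(1-\beta)\Phi_1w+\beta\Phi_0w$ by at most $C\eps\|w\|$. By convexity and a second commutation, its squared norm is at most
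\[
\|\Phi_1(\sqrt{1-\beta}\,w)\|^2+\|\Phi_0(\sqrt\beta\,w)\|^2+C\eps\|w\|^2
\le(\gamma_2^2+C\eps)\|w\|^2+\|GH(\sqrt\beta\,w)\|^2 .
\]
Commuting $\sqrt\beta$ with $GH$ completes the proof.
\end{proof}

\section{The Optimal Ultimate Bound and the Square-Root Threshold}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:plant} under the assumptions of Section~\ref{sec:prelim}, with $\gamma_*<\gamma<\gamma_0$ and deterministic disturbances. Then the following properties hold:
\begin{enumerate}
\item[1)] If $\liminf_{T\to\infty}c(T)/\sqrt T=0$, then $J[c]=\JL$.
\item[2)] If $c(T)/\sqrt T\to\infty$, then $J[c]=\JG$. This value is attained by a controller \eqref{eq:controller} with $\theta\in\{0,1\}$.
\item[3)] Let $J(\lambda)$ be the value of $J[c]$ for $c(T)=\lambda\sqrt T$. Then $J$ is continuous, convex and strictly decreasing on $[0,\infty)$, with $J(0)=\JL$, and
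\begin{equation}\label{eq:exponent}
\lim_{\lambda\to\infty}\frac{\log\big(J(\lambda)-\JG\big)}{\lambda^2}=-\frac{\pi}{8\sigma^2},
\end{equation}
where $\sigma$ is given by Lemma~\ref{lem:sigma}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) Offsets below the threshold.}
Take a controller with offset $c$ and $\mathcal{J}<\infty$. By \eqref{eq:excess}, Lemma~\ref{lem:entire} applies along a suitable sequence of horizons, with $\lambda=0$ and $\Delta\le\mathcal{J}-\JG$. Let $\alpha\downarrow0$ in \eqref{eq:fgain} and use \eqref{eq:f0}. The result is the hypothesis of Lemma~\ref{lem:rational}, so
\[
\mathcal{J}\ge\JG+\|Q\|_2^2\ge\JL .
\]

\medskip\noindent\emph{2) Offsets above the threshold.}
For a nonzero $G\in\mathcal{RH}_2$, define
\[
Y(t)=\|G\dot\nu\|_t^2-t\|G\|_2^2,\qquad\Lambda(t)=\|GHw\|_t^2,\qquad\varsigma=\sqrt2\,\|G^*G\|_2 .
\]
By \eqref{eq:residual}, $Y=Y_0+Y_1+\Lambda$. Here $Y_0$ is the value of $Y$ for $w=0$, and $Y_1(t)=2\int_0^t(GHw)'(G\dot b)\,ds$ is centered Gaussian. Diagonalizing $G_t^*G_t$ gives $Y_0(t)=\sum\kappa_j(g_j^2-1)+O(1)$, with independent standard normal $g_j$. The eigenvalues satisfy $\kappa_j\le\|G\|_\infty^2$ and, by \eqref{eq:toeplitz}, $2\sum\kappa_j^2=\varsigma^2t+o(t)$. With Lyapunov's central limit theorem we obtain
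\begin{equation}\label{eq:Y}
\E Y_0(t)^2\le C(1+t),\qquad\E Y_1(t)^2\le4\|G\|_\infty^2\Lambda(t),\qquad
\frac{Y_0(t)}{\varsigma\sqrt t}\to g\ \text{ in law.}
\end{equation}

Let $G_a=\frac a{s+a}I$. Since $H$ is strictly proper, for each $\eps>0$ we can choose $a$ with
\begin{equation}\label{eq:lowpass}
\|(I-G_a)H\|_\infty\le\eps .
\end{equation}
In this part, take $G=G_a$, with $\gamma_1+\eps\|N\|_\infty<\gamma$. Put
\[
\vartheta(t)=\sqrt{1+t}\,\Big(1+\inf_{s\ge t}\frac{c(s)}{\sqrt{1+s}}\Big)^{1/2},\qquad
\theta(t)=\mathbf{1}\{Y(t)>\vartheta(t)\}.
\]
The threshold $\vartheta$ is nondecreasing, $\vartheta(t)/\sqrt t\to\infty$, and $\vartheta=o(c)$. By \eqref{eq:Y}, $\E_0\theta(t)\to0$, so $\mathcal{J}=\JG$ by Lemma~\ref{lem:modulation}.

If $t\le T$ and $\Lambda(t)\ge2\vartheta(T)$, Chebyshev's inequality gives
\[
\bar\beta(t)\le C\,\frac{1+T+\Lambda(t)}{\Lambda(t)^2}\le C\,\frac{\vartheta(T)}{\Lambda(t)} .
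\]
As $0\le\bar\beta\le1$, it follows that $\int_0^T\bar\beta^2d\Lambda\le C\vartheta(T)$. Equations \eqref{eq:modmean} and \eqref{eq:lowpass} now yield
\[
\|\zeta\|_T\le(\gamma_1+\eps\|N\|_\infty)\|w\|_T+C\sqrt{\vartheta(T)},
\]
and Young's inequality gives \eqref{eq:offset}.

\medskip\noindent\emph{3a) Lower bound on the critical scale.}
Take a controller with offset $\lambda\sqrt T$ and $\mathcal{J}<\infty$. Apply Lemma~\ref{lem:entire} with $\Delta\le\mathcal{J}-\JG$, with $W$ from Lemma~\ref{lem:sigma}, and with $V=\Phi_0W$. Set $\mu=\lambda/(\sqrt2\,\sigma)$ and $\tilde f(s)=f(\sqrt2\,s/\sigma)$. Then \eqref{eq:fgrowth} and \eqref{eq:fgain} give
\[
|\tilde f(s)|\le C_0\sqrt\Delta\,e^{|s|^2/2}\quad(s\in\mathbb{C}),\qquad
|\tilde f(x)|\le C_0,\quad2\re\tilde f(x)\le-\sigma^2(1-\mu/x)\quad(x\ge\mu),
\]
where $C_0$ depends neither on $\lambda$ nor on the controller.

Fix $0<\eps\le1/2$, and let $x=(1+\eps)\mu$ and $a=(1+2\eps)\mu$. Then $|\tilde f(x)|\ge\eps\sigma^2/3$. If $\Delta\le e^{-\pi a^2/4}$, part 1) of Lemma~\ref{lem:extremal} gives $|\tilde f(x)|\le C_0e^{-k_\eps\mu^2}$ with $k_\eps>0$. For large $\lambda$ this is a contradiction. Hence, for all large $\lambda$,
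\begin{equation}\label{eq:lower}
J(\lambda)-\JG\ge\exp\Big(-(1+2\eps)^2\frac{\pi\lambda^2}{8\sigma^2}\Big).
\end{equation}

\medskip\noindent\emph{3b) Upper bound on the critical scale.}
Fix $\eps_0\in(0,1)$, take $G$ and $\gamma_2$ from Lemma~\ref{lem:sigma}, and define $Y$, $\Lambda$ and $\varsigma$ with this $G$. Let $\eps\in(0,\eps_0)$ be small, choose $a$ as in \eqref{eq:lowpass}, and put $\mu=\lambda/((1+\eps_0)\varsigma)$. For large $\lambda$, part 2) of Lemma~\ref{lem:extremal} provides $\phi$ and $\beta_0$. Let $\chi(r)=\min\{1,(2-r)_+\}$. We use the controller \eqref{eq:controller} with $\theta(t)=1$ for $t<t_0$ and
\begin{equation}\label{eq:theta}
\theta(t)=1-\phi\Big(\frac{Y(t)}{\varsigma\sqrt t}\Big)\,
\chi\Big(t^{-1/8}\sup_{s\le t}|(G_a\dot\nu)(s)|\Big),\qquad t\ge t_0 .
\end{equation}
The first factor responds to accumulated disturbance energy, and the second to short bursts. The process $G_a\dot b$ is an Ornstein--Uhlenbeck process, so the mean of its running maximum is $O(\sqrt{\log t})$. For $w=0$, therefore, $\theta(t)\to1-\phi(g)$ in law. Lemma~\ref{lem:modulation} gives
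\begin{equation}\label{eq:upper}
\mathcal{J}-\JG\le\|Q_1\|_2^2\,e^{-(1-\eps)\pi\mu^2/4}
\le\|Q_1\|_2^2\exp\Big(-\frac{1-\eps_0}{(1+\eps_0)^4}\cdot\frac{\pi\lambda^2}{8\sigma^2}\Big).
\end{equation}

We now verify \eqref{eq:offset}. Below, $C$ depends only on the plant, $Q_1$ and $G$. The constant $C'$ may also depend on $\eps$ and $\lambda$, but not on $w$ or $T$. By causality, we may assume that $w$ vanishes after $T$. Define
\[
\beta^*(t)=\beta_0\Big(\frac{\Lambda(t)}{\varsigma\sqrt t}\Big)\,
\chi\Big(t^{-1/8}\sup_{s\le t}|(G_aHw)(s)|\Big)\quad\text{on }[t_0,T],
\qquad\beta^*=0\quad\text{elsewhere.}
\]

First, we claim that $t_0\ge1$ can be chosen, independently of $w$ and $T$, so that
\begin{equation}\label{eq:uniform}
|\bar\beta-\beta^*|\le2\eps\quad\text{on }[0,T].
\end{equation}
Since $\phi$ is bounded and $\chi$ is Lipschitz, replacing $G_a\dot\nu$ by $G_aHw$ in \eqref{eq:theta} changes $\E_w\theta(t)$ by $o(1)$, uniformly in $w$. Let $x_t=\Lambda(t)/(\varsigma\sqrt t)$. If $x_t\le t^{1/4}$, then $Y_1/(\varsigma\sqrt t)$ has variance $O(t^{-1/4})$. Convergence in law is uniform over the translates of a bounded Lipschitz function, so \eqref{eq:Y} gives
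\[
\E_w\phi\big(Y(t)/(\varsigma\sqrt t)\big)=\E\phi(x_t+g)+o(1)
\]
uniformly in this case. If $x_t>t^{1/4}$, both expectations are uniformly $o(1)$, by Chebyshev's inequality and $\phi(+\infty)=0$. Lemma~\ref{lem:extremal} now gives \eqref{eq:uniform}.

Next, we replace $\beta^*$ by a slowly varying function. Each of its two factors has the form $\Upsilon(r(t)t^{-p})$, where $r$ is nondecreasing and $\Upsilon:\R_{\ge0}\to[0,1]$ is nonincreasing, Lipschitz and compactly supported. Between $t$ and $t'>t$, such a factor increases by at most $p\sup_x|x\,d\Upsilon/dx|\log(t'/t)$. The total variation of $\beta^*$ is therefore at most $C'\log(2+T)$. Let
\[
\beta(t)=\inf_{s\ge0}\{\beta^*(s)+\eps^2|t-s|\}.
\]
This function has Lipschitz constant $\eps^2$, and $0\le\beta\le\beta^*$. The difference $\beta^*(t)-\beta(t)$ is at most the variation of $\beta^*$ within distance $\eps^{-2}$ of $t$. Integrating over $t$ gives $\int(\beta^*-\beta)\,dt\le C'\log(2+T)$.

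Wherever $\beta^*>0$, we have $|G_aHw|\le2T^{1/8}$ and $\Lambda\le\mu\varsigma\sqrt T$. Together with \eqref{eq:lowpass} and \eqref{eq:uniform}, these bounds imply
\[
\|(\bar\beta-\beta)Hw\|_T\le C\eps\|w\|+C'(1+T)^{1/7},\qquad
\int\beta\,d\Lambda\le\mu\varsigma\sqrt T .
\]
Both parts of Lemma~\ref{lem:modulation} then give
\[
\|\zeta\|_T\le\big[(\gamma_2^2+C\eps)\|w\|^2+\mu\varsigma\sqrt T\big]^{1/2}+C\eps\|w\|+C'(1+T)^{1/7}.
\]
Using $(p+q)^2\le(1+\eps)p^2+(1+1/\eps)q^2$, we arrive at
\[
\|\zeta\|_T^2\le(\gamma_2^2+C\eps)\|w\|^2+\frac{1+\eps}{1+\eps_0}\,\lambda\sqrt T+C'(1+T)^{2/7}.
\]
Choose $\eps$, independently of $\lambda$, so that $\gamma_2^2+C\eps\le\gamma^2$. Since $\eps<\eps_0$, the controller has offset $\lambda\sqrt T$. Letting $\eps\downarrow0$ in \eqref{eq:lower} and $\eps_0\downarrow0$ in \eqref{eq:upper} proves \eqref{eq:exponent}.

\medskip\noindent\emph{3c) Shape of the curve.}
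Controllers can be averaged as functionals of $\nu$. Both $\mathcal{J}$ and $\|\zeta\|_T^2$ are convex under this operation, so $J$ is convex. It is also nonincreasing, stays above $\JG$ by \eqref{eq:lower}, and tends to $\JG$ by \eqref{eq:upper}. Hence it is strictly decreasing, and it is continuous on $(0,\infty)$.

For continuity at zero, let $\lambda_n\downarrow0$, and choose controllers with offsets $\lambda_n\sqrt T$ and costs at most $J(\lambda_n)+1/n$. If the horizons $T_n$ grow fast enough, Lemma~\ref{lem:entire} applies to a subsequence with $\lambda=0$ and $\Delta\le\lim J(\lambda_n)-\JG$. The argument of part 1) gives $\lim J(\lambda_n)\ge\JL$.
\end{proof}

\begin{remark}\label{rem:switch}
Among the controllers \eqref{eq:controller}, the rate \eqref{eq:exponent} requires $\theta$ to leave $[0,1]$. If only switching or blending is allowed, so that $0\le\theta\le1$, the best exponent is $1/(4\sigma^2)$, which is smaller by the factor $\pi/2$.

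To attain this exponent, repeat step 3b) with a function $\phi$ that falls linearly from $1$ to $0$ on $[(1-\eps)\mu,(1-\eps)\mu+1]$, and with $\beta_0(x)=(\E\phi(x+g)-\E\phi(\mu+g))_+$. Then $\E(1-\phi(g))^2\le e^{-(1-\eps)^2\mu^2/2}$.

For the converse, use the random disturbance of step 3a) at $x=(1+\eps)\mu$, and let $\Theta=\|\theta\|_T^2/T\in[0,1]$. We have $\tau Tf_n=\E\langle N_T^*\psi,\theta Hw\rangle$ and $\E|(Hw)(t)|^2\le C\tau$. The Cauchy--Schwarz inequality and Gaussian moment bounds give $|f_n|^2\le C\,\E\Theta$, so $\E\Theta$ is bounded below independently of $\lambda$. For $q>1$, the density $\prod\rho_{p_l}(g_l)$ has $\mathcal{L}_q$ norm tending to $e^{(q-1)x^2/2}$. H\"older's inequality then gives $\liminf\E_0\Theta\ge k_{\eps,q}e^{-qx^2/2}$ with $k_{\eps,q}>0$. Since $\Delta=\|Q_1\|_2^2\lim\E_0\Theta$, it remains to let $q\downarrow1$ and $\eps\downarrow0$ in the exponent.
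\end{remark}

\citet{CR} also admit disturbances adapted to $(x(0),m,\delta)$. Let $J^{\mathrm{ad}}[c]$ be the optimum when \eqref{eq:offset}, with $\E\|w\|_T^2$ on the right, is required for all such disturbances of finite expected energy. Deterministic disturbances are adapted, and the mean response of an LTI loop depends only on $\E w$. Hence $J[c]\le J^{\mathrm{ad}}[c]\le\JL$, and Theorem~\ref{thm:main} already gives $J^{\mathrm{ad}}[0]=\JL$.

An adapted disturbance can also cancel part of the process noise and hide in its place. This raises the threshold.

\begin{theorem}\label{thm:adapted}
Under the plant assumptions of Theorem~\ref{thm:main}, with $\gamma_*<\gamma<\gamma_0$, suppose that $D=E_xD_0$ for some matrix $D_0$. Then:
\begin{enumerate}
\item[1)] If $\liminf_{T\to\infty}c(T)/T=0$, then $J^{\mathrm{ad}}[c]=\JL$.
\item[2)] There is $\lambda_0<\infty$ such that $J^{\mathrm{ad}}[c]=\JG$ whenever $c(T)\ge\lambda_0T$ for all $T$.
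\end{enumerate}
\end{theorem}

\begin{proof}
1) Take a feasible controller with $\mathcal{J}<\infty$, and horizons $T=T_n$ with $c(T)/T\to0$. Construct $K_n$ and $Q$ as in the first paragraph of the proof of Lemma~\ref{lem:entire}. Then $\|Q\|_2^2\le\mathcal{J}-\JG$, and \eqref{eq:linearpart} holds.

Fix test symbols $V,W$. For small $\tau>0$, independent of $T$, the operator $S=\tau D_0W_TW_T^*D_0'$ has norm at most $3/4$. Regard it as acting on signals with values in the range of $D_0$. By the factorization theorem of \citet{GK}, a positive invertible operator $I-S$ with $S$ Hilbert--Schmidt equals $(I+Z)(I+Z)^*$, where $Z$ and $(I+Z)^{-1}-I$ are causal Hilbert--Schmidt operators. Thus $Z$ is the causal part of $-S(I+Z^*)^{-1}$, and
\[
\|Z\|_\HS\le2\|S\|_\HS\le C\tau\sqrt T .
\]
Extend $Z$ by zero on the orthogonal complement. Let $\xi$ be an independent white noise on $[0,T]$, let $D_0^+$ be the pseudoinverse, and set
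\[
w=\sqrt\tau\,W_T\xi+D_0^+Z\dot m,\qquad\psi=\sqrt\tau\,V_T\xi .
\]
For almost every fixed $\xi$ this is an admissible adapted disturbance, and $\E\|w\|_T^2\le\tau T\|W\|_2^2+C\tau^2T$.

The plant is driven, through $E_x$, by $\dot m+D_0w=(I+Z)\dot m+\sqrt\tau D_0W_T\xi$. After averaging over $\xi$, this Gaussian noise has identity covariance. So $\nu$ has exactly its nominal law, that of a standard Brownian motion. The pair $(\xi,\nu)$ is jointly Gaussian, and \eqref{eq:residual} gives, for every $e\in\mathcal{L}_2[0,T]$,
\[
\E[\langle e,\xi\rangle\mid\nu]=\sqrt\tau\int_0^T(H_TW_Te)'d\nu .
\]
Therefore $\E\langle\psi,\zeta\rangle=\tau\langle V_T,((\Phi_0)_T+R_TK_nH_T)W_T\rangle_\HS$, where $\zeta$ is the mean response for fixed $\xi$. Average the adapted version of \eqref{eq:test}, divide by $\tau T$, and let $n\to\infty$. The result is
\[
2|\langle V,\Phi_QW\rangle|\le\|V\|_2^2+\gamma^2\|W\|_2^2+C\tau .
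\]
Let $\tau\downarrow0$ and apply Lemma~\ref{lem:rational}.

2) Use $G=G_a$ as in part 2) of the proof of Theorem~\ref{thm:main}, with $\theta(t)=\mathbf{1}\{Y(t)>1+t\}$. Again $\mathcal{J}=\JG$. For adapted $w$, equation \eqref{eq:residual} gives
\[
\zeta=\zeta_0+\Phi_1\E w-N\E[(1-\theta)Hw]+N\E[\theta A_y\tilde x].
\]
The last term has norm at most $C\sqrt T$ on $[0,T]$. On every sample path,
\[
\|(1-\theta)G_aHw\|_T^2\le\sup\{\Lambda(t):t\le T,\ \theta(t)=0\}\le C(1+T)+2\|G_a\dot b\|_T^2 ,
\]
and the right side has mean at most $C(1+T)$. Hence
\[
\|\zeta\|_T\le(\gamma_1+\eps\|N\|_\infty)(\E\|w\|_T^2)^{1/2}+C\sqrt{1+T},
\]
and Young's inequality completes the proof.
\end{proof}

\begin{remark}
The range condition of Theorem~\ref{thm:adapted} holds whenever $E_x$ is invertible, as in the aircraft model of \citet{CR}. Both theorems concern the mean response and the nominal variance; they make no claim about the variance while a disturbance acts. The construction \eqref{eq:theta} is asymptotic, and we have not estimated $t_0$, $c_3$ or $\sup|\phi|$.
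\end{remark}

\section{Illustrative Example}

Consider the scalar system
\[
dx=(u+w)\,dt+dm,\qquad dy=x\,dt+d\delta,
\]
with $\Gamma_0=\Gamma_1=1$ and $\ell=x^2+u^2$. Here $P=L=X=1$, $F=-1$ and $\JG=2$. Moreover, $H=1/(s+1)$ and
\[
|\Phi_Q(i\omega)|=\Big|\frac{i\omega+2+Q(i\omega)}{i\omega+1}\Big| .
\]
Thus $\gamma_0=2$. The limit at infinity and the choice $Q=-a/(s+a)$, with $a\to\infty$, show that $\gamma_*=1$.

Let $1<\gamma<2$. If $\|\Phi_Q\|_\infty<\gamma$, the maximum principle gives $|Q(s)|\ge2-\gamma-(\gamma-1)s$ for real $s>0$. Using $\|Q\|_2^2\ge2s|Q(s)|^2$ at $s=(2-\gamma)/(3(\gamma-1))$, we find
\[
\JL\ge2+\frac{8(2-\gamma)^3}{27(\gamma-1)} .
\]
For $\gamma=1.1$, every controller satisfying \eqref{eq:CR} therefore has an ultimate bound of at least $4.16$. With the offset $T^{0.51}$ and deterministic disturbances, the same gain is compatible with the bound $2$. The ratio between the two optima is unbounded as $\gamma\downarrow1$. Against adapted disturbances, this offset gives no improvement.

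On the critical scale, $M(\omega)=(4-\gamma^2-(\gamma^2-1)\omega^2)_+$. Integration gives
\[
\sigma^2=\frac{8(4-\gamma^2)^{5/2}}{15\pi(\gamma^2-1)^{1/2}},\qquad
\log\big(J(\lambda)-2\big)\sim-\frac{15\pi^2(\gamma^2-1)^{1/2}}{64(4-\gamma^2)^{5/2}}\,\lambda^2
\quad\text{as }\lambda\to\infty .
\]

\section{Conclusion}

This work determined when nonlinear output feedback lowers the nominal ultimate bound of a linear Gaussian plant whose expected state must satisfy a $\mathcal{W}_\infty$ inequality. With a constant offset it never does, so the restriction to LTI controllers of arbitrary order loses nothing. For deterministic disturbances, the advantage of nonlinear control begins at offsets of order $\sqrt T$, and beyond that order the LQG cost is attained. On the critical scale, the excess cost has the Gaussian exponent $\pi/(8\sigma^2)$. Adapted disturbances in the process-noise channel move the threshold to order $T$. The value of $J(\lambda)$ at finite $\lambda$, and the threshold for adapted disturbances without the range condition, remain open.

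\end{document}
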